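# SHARP FINITE ELEMENT ORDERS ON UNIFORM MESHES FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH A CURVED FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem for the obstacle problem is discretized by linear finite elements on uniform meshes of the unit square or cube. We assume sufficiently regular data, quadratic growth, and a convex contact set with $C^2$ boundary of positive curvature on which the obstacle is strictly superharmonic. The controls then converge in $L^2$ with every order below $4/3$ in two dimensions and below $3/2$ in three. Neither exponent can be raised under these assumptions: $3/2$ is the limit set by best approximation, and $4/3$ is shown to be sharp by an example of Jarník type. A planar example whose free boundary contains a segment admits no order above one.

## 1 Introduction

This paper deals with the problem

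$$\min_{u\in L^2(\Omega)} f(u):=\tfrac12\|S(u)-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2, \tag{P}$$

where $y=S(u)\in K:=\{\phi\in H_0^1(\Omega):\phi\ge\psi\}$ solves

$$\int_\Omega\nabla y\cdot\nabla(\phi-y)\,dx\ge\int_\Omega u(\phi-y)\,dx\qquad\forall\,\phi\in K. \tag{1.1}$$

For linear elements, Meyer and Thoma [2013] obtained the order $1-\varepsilon$ for the control in two dimensions and about $3/4$ in three. They regard the first as nearly optimal, because the optimal control is only known to lie in $H^1$. The later analyses of nonconforming and discontinuous Galerkin methods by Dond et al. [2016] and Antil et al. [2023] do not pass order one, and we know of no result for (P) that does.

We determine how far the order can be raised on uniform meshes when the free boundary is regular and curved. Order one looks like a natural barrier here as well. The discrete control is a multiple of an adjoint state that vanishes on a staircase, and a staircase approximation of a Dirichlet boundary normally has an error of order $h$. Nevertheless, we prove the following under Assumptions 2.1 and 2.2.

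- Every sequence of discrete local solutions tending to the optimal control converges with every order below $\alpha_d:=2d/(d+1)$, $d=2,3$ (Theorem 5.3).
- If the optimal control has a kink at the free boundary, no finite element function approximates it better than $ch^{3/2}$ (Proposition 6.1). Hence $\alpha_3=3/2$ is the exact order for every such problem in three dimensions.
- There is a strictly convex planar problem with no order above $\alpha_2=4/3$ (Theorem 6.3).

If the curvature assumption is dropped, every order above one can fail (Proposition 6.4).

The gain comes from a cancellation. Where the free boundary has normal $n$, the discrete contact set extends beyond the exact one by about $hs(n)$, with $s(n)$ the mean overshoot of a random walk. A Dirichlet condition on a staircase acts as if it were imposed $hs(n)$ further inside. What remains is governed by the distribution of mesh points near a curved surface.

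Both shifts are known for one-dimensional random walks: see Chernoff [1965] and Lai et al. [2007] for optimal stopping boundaries, and Siegmund [1979] for fixed barriers. First-order corrections to planar exit distributions are studied by Kennedy [2016] and Jiang and Kennedy [2017]. Approximating a convex boundary by half-spaces, on a scale that depends on the arithmetic of the normal, is an idea from homogenization (Gérard-Varet and Masmoudi [2012], Armstrong et al. [2017]). Our coarse localization of the discrete free boundary follows Brezzi and Caffarelli [1983]. The planar example is modelled on the convex curves through many lattice points of Jarník [1926].

Sections 2 and 3 contain the assumptions and the discretization. Section 4 expands the discrete adjoint state, Section 5 derives the error estimate, and Section 6 gives the lower bounds. Two longer proofs are placed in Appendices A and B.

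## 2 Preliminaries

**2.1. Notation and assumptions.** We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $(\cdot,\cdot)$ for the $L^2$ product, and $G$ for the inverse of the Dirichlet Laplacian $-\Delta$ on $\Omega$. A small $\varepsilon>0$ is fixed, and $h$ is sufficiently small depending on it. Generic constants may depend on $\varepsilon$ and the data. The notation $X\lessapprox Y$ means $X\le Ch^{-c_*\varepsilon}Y$ with an absolute constant $c_*$.

The following hypotheses hold throughout.

**Assumption 2.1.**

1. *$\Omega=(0,1)^d$ with $d=2,3$, $\nu>0$, $y_d\in L^\infty(\Omega)$, $\psi\in W^{3,r}(\Omega)$ for all $r<\infty$, and $\psi<0$ on $\partial\Omega$.*
2. *There is $\delta>0$ such that $f(u)\ge f(\bar u)+\delta\|u-\bar u\|_2^2$ in an $L^2$-neighborhood of $\bar u$.*
3. *With $\bar y=S(\bar u)$, the contact set $\mathcal A=\{\bar y=\psi\}$ is a convex body with $C^2$ boundary $\Sigma$, and $\Delta\psi<0$ on $\mathcal A$.*

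The next hypothesis is used only where it is named.

**Assumption 2.2.** *The principal curvatures of $\Sigma$ are positive.*

Let $D=\Omega\setminus\mathcal A$. Let $\rho$ be the signed distance to $\Sigma$, positive in $D$, and let $n=\nabla\rho$ on $\Sigma$. The function $\rho$ is convex, and it is $C^2$ in $\{\rho>-\rho_0\}$ for some $\rho_0>0$. Traces on $\Sigma$ are taken from $D$. We put

$$\bar w=\bar y-\psi,\qquad\lambda=-\Delta\psi-\bar u,\qquad p=-\nu\bar u.$$

**2.2. Known results.** We use the $W^{1,r}$ and $W^{2,r}$ theory of the Dirichlet problem. It applies up to $\partial\Omega$ by odd reflection. Strong stationarity (Mignot and Puel [1984]; Meyer and Thoma [2013, Corollary 4.5]) gives $p\in H_0^1(\Omega)$ and, with $\xi=-\Delta\bar y-\bar u$,

$$-\Delta p=\bar y-y_d\ \text{ in }D,\qquad p\ge0\ \text{ on }\mathcal A,\qquad(\xi,p)=0.$$

**Lemma 2.3.** *On $\mathcal A$ we have $p=0$ and $\lambda>0$. For all $r<\infty$, $p\in W^{2,r}(D)$ and $\lambda\in W^{1,r}(\Omega)$, and $\bar w|_D$ is of class $W^{3,r}$ up to $\Sigma$. Moreover, $\nabla^2\bar w=\lambda\,n\otimes n$ on $\Sigma$, and $c\rho^2\le\bar w\le C\rho^2$ in $D$.*

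*Proof.* On $\mathcal A$ we have $\xi=-\Delta\psi+p/\nu>0$, so $p=0$ there. Thus $p\in H_0^1(D)$, and the claims on $p$ and $\lambda$ follow. Each $\partial_i\bar w$ vanishes on $\Sigma$ and has Laplacian $\partial_i\lambda\in L^r$ in $D$. This gives the remaining claims. □

For $v\in L^\infty(\Omega)$ define $z$, $\sigma$ and $q=q_v$ by

$$\begin{aligned}-\Delta z&=v\ \text{ in }D,& z&=0\ \text{ on }\partial D,&\sigma&=\partial_nz/\lambda\ \text{ on }\Sigma,\\ -\Delta q&=z\ \text{ in }D,& q&=\sigma\,\partial_np\ \text{ on }\Sigma,& q&=0\ \text{ on }\partial\Omega.\end{aligned}$$

We extend $z$ and $q$ by zero. They depend linearly on $v$, and

$$\|z\|_{W^{2,r}(D)}+\|q\|_{W^{1,r}(D)}\le C_r\|v\|_r,\qquad d<r<\infty. \tag{2.1}$$

## 3 Discretization

Let $1/h\in\mathbb N$. We split each cube of the grid $h\mathbb Z^d$ into the $d!$ Kuhn simplices along the diagonal $(1,\dots,1)$. For $d=2$ this is the Friedrichs–Keller mesh. Let $V_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\varphi_x\}$ and interpolation operator $I_h$. Let $R_h$ be the Ritz projection onto $V_h^0=V_h\cap H_0^1(\Omega)$, and let $G_h=R_hG$.

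Replacing $K$ in (1.1) by $\{\phi\in V_h^0:\phi\ge I_h\psi\}$ defines $y_h=S_h(u)$. The discrete problem is

$$\min_{u\in L^2(\Omega)} f_h(u):=\tfrac12\|S_h(u)-y_d\|_2^2+\tfrac\nu2\|u\|_2^2. \tag{P$_h$}$$

The stiffness matrix is $-h^d\Delta_h$, where $\Delta_h$ is the $(2d+1)$-point Laplacian. Put $M_hu(x)=h^{-d}(u,\varphi_x)$ and define the nodal functions

$$w_h=y_h-\psi,\qquad\lambda_h=-\Delta_h\psi-M_hu,\qquad\xi_h=\lambda_h-\Delta_hw_h,\qquad g_h=M_h(y_h-y_d).$$

Then $w_h\ge0$, $\xi_h\ge0$ and $w_h\xi_h=0$. A node is *inactive* if $w_h>0$ and *strictly active* if $\xi_h>0$.

We call $p_h\in V_h^0$ a *discrete adjoint state* for $u$ if, at all interior nodes,

$$\mu_h:=-\Delta_hp_h-g_h\quad\text{satisfies}\quad w_h\mu_h=0,\quad\xi_hp_h=0,\quad\mu_hp_h\le0. \tag{3.1}$$

This implies

$$-\Delta_h|p_h|\le|g_h|. \tag{3.2}$$

For every local solution $\bar u_h$ of (P$_h$), the function $-\nu\bar u_h$ is a discrete adjoint state, and there are local solutions with $\bar u_h\to\bar u$ in $L^2$ (Meyer and Thoma [2013, Theorem 4.1, Lemma 5.5]).

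We need two maximum norm estimates:

$$\|\phi-R_h\phi\|_\infty\le C|\log h|\,\|\phi-I_h\phi\|_\infty\qquad\forall\,\phi\in H_0^1(\Omega)\cap C(\bar\Omega), \tag{3.3}$$

$$\|S(u)-S_h(u)\|_\infty\le Ch^{2-\varepsilon}(1+\|u\|_\infty). \tag{3.4}$$

For (3.3) see Schatz [1980] and Leykekhman and Vexler [2016]. For (3.4) see Meyer and Thoma [2013, Theorem A.6, Remark A.7].

We also use two interior estimates on balls $B_a(x)$, $a\ge2h$, around a node (see Lawler [1991, Section 1.7]). The differences of a discrete harmonic function at $x$ are at most $Ch/a$ times its oscillation. A nonnegative discrete subharmonic function is bounded at $x$ by $C$ times its mean.

The maximum principle is applied in the following form.

**(MP)** *Let $Q$ be a set of interior nodes. If $Z\le0$ at the neighbors of $Q$ outside $Q$, and $\Delta_hZ\ge0$ at the nodes of $Q$ where $Z>0$, then $Z\le0$ on $Q$.*

Taking $Z=w_h-\frac{c_0}{4d}|\cdot-x|^2$ gives a nondegeneracy property.

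**(ND)** *If $a\ge2h$, $\lambda_h\ge c_0>0$ on $B_a(x)$, and $w_h\le c_0a^2/(4d)$ on $B_{2a}(x)\subset\Omega$, then the node $x$ is strictly active.*

Finally, second differences are averages of second derivatives. Hence, for a concave $F\in W^{2,\infty}_{\rm loc}$ and $\rho(x)>-\rho_0/2$,

$$\Delta_h(F\circ\rho)(x)\le\tfrac12\sup F''+C\sup|F'|, \tag{3.5}$$

with suprema over $[\rho(x)-h,\rho(x)+h]$.

## 4 Expansion of the discrete adjoint state

In this section $u=\bar u+v$, $w=S(u)-\psi$, and $p_h$ is any discrete adjoint state for $u$.

**4.1. Estimates above the mesh scale.**

**Lemma 4.1.** *Given $d<r<\infty$ and $C_0$, there is $C_1$ with the following property. Let $\|v\|_\infty\le C_0$ and $v\le\lambda/2$ on $\mathcal A$. Let $b\ge C_1(\|v\|_r+h^{1-\varepsilon})$ be sufficiently small. Then:*

1. *$w=0$ where $\rho\le-b$. Nodes with $\rho\le-b$ are strictly active, and nodes with $\rho\ge b$ are inactive.*
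2. *$\|w-\bar w-z\|_\infty+\|y_h-\bar y-z\|_\infty\le Cb^2$.*
3. *$\|p_h-p\|_\infty\le Cb$.*

*Proof.* Since $|w-\bar w|\le G|v|$, the number $m=\max_{\mathcal A}w$ is small. The continuous version of the comparison behind (ND) shows that $w=0$ on $\{\rho\le-a\}$, where $a=C\sqrt m$.

We have $-\Delta(w-\bar w)_+\le|v|$. Thus $w-\bar w$ is bounded above by the Dirichlet potential of $|v|$ in $\Omega\cap\{\rho>-a\}$, whose gradient is at most $C\|v\|_r$. It follows that $m\le Ca\|v\|_r$, and so $\sqrt m\le C\|v\|_r$.

In $D$, the function $w-\bar w-z$ is superharmonic with boundary values in $[0,m]$. It is harmonic where $w>0$. Where $w=0$, it equals $-\bar w-z\le-c\rho^2+C\|v\|_r\rho\le C\|v\|_r^2$. Therefore

$$0\le w-\bar w-z\le C\|v\|_r^2\ \text{ in }\Omega,\qquad w\ge c\rho^2-C\|v\|_r\rho\ \text{ in }D.$$

With (3.4) and (ND), this proves the first two claims.

By (3.2), $p_h$ is bounded. For large $C'$, (3.5) shows that $1-e^{-C'(\rho+2b)}$ has discrete Laplacian at most $-c$ in a fixed collar of $\Sigma$. Comparison with a multiple of this function gives $|p_h|\le Cb$ for $\rho\le2b$.

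Let $\tilde p$ be an extension of $p|_D$ lying in $W^{2,r'}(\Omega)$ for a large $r'$. The function $p_h-R_h\tilde p-G_h(y_h-\bar y)$ is discrete harmonic at nodes with $\rho\ge b$ and is $O(b)$ at the adjacent nodes. Now (MP) and (3.3) give the third claim. □

For the rest of the section let $\|v\|_\infty\le\tau$, where $\tau\ge h^{1-\varepsilon}$ is small. Put $b=C_2\tau$, with $C_2$ so large that Lemma 4.1 applies, $|\sigma|\le b/4$, and $h\le b/8$. With a bounded $W^{1,r'}$ extension $\tilde q$ of $q|_D$, set

$$E=p_h-R_h(\tilde p+\tilde q)-G_h(y_h-\bar y-z)\in V_h^0.$$

Lemma 4.1, (2.1) and (3.3) yield

$$\Delta_hE=0\ \text{ where }\rho\ge b,\qquad|E|\le Cb\ \text{ and }\ |E-(p_h-p-q)|\le Cb^2\ \text{ in }D. \tag{4.1}$$

Moreover, $p_h-p-q$ is $O(b)$ and vanishes for $\rho\le-2b$. Thus

$$\|p_h-p-q\|_2\le\|E\|_{L^2(\Omega\cap\{\rho\ge17b\})}+Cb^{3/2}. \tag{4.2}$$

**Lemma 4.2.** *Along any sequence of such $(h,\tau,v,p_h)$ with $\tau\to0$, we have $\|p_h-p-q\|_2=o(\tau)$.*

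*Proof.* By (4.1), (4.2) and (MP), it suffices to show that $p_h-p-q=o(\tau)$ at nodes with $b-h\le\rho<b$. Take a sequence of such nodes with nearest points $x_0\in\Sigma$, and use the variable $X=(x-x_0)/\tau$. After passing to a subsequence, the values of $n$, $\lambda$, $\partial_np$ and $\sigma/\tau$ at $x_0$ converge to limits $n$, $\lambda_0$, $\beta$ and $\sigma_*$.

The functions $w/\tau^2$ are locally bounded and have bounded Laplacians in $X$. A subsequence converges locally in $C^1$ to a solution $w_*$ of the obstacle problem on $\mathbb R^d$ with obstacle $0$ and load $-\lambda_0$. Another solution is $\frac{\lambda_0}2(X\cdot n+\sigma_*)_+^2$. The modulus of their difference is subharmonic. By Lemma 4.1, it is bounded and vanishes on a half-space. Averaging over large balls shows that its supremum is at most half of itself, so the two solutions agree.

By (3.4), $w_h-w=o(\tau^2)$ at the nodes. Hence nodes in compact subsets of $\Pi=\{X\cdot n+\sigma_*>0\}$ are eventually inactive. By (ND), nodes in compact subsets of $\mathbb R^d\setminus\bar\Pi$ are eventually strictly active.

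Since $h/\tau\to0$, a subsequence of $p_h/\tau$ converges locally uniformly in $\Pi$ to a harmonic function $p_*$. By Lemma 4.1, $p_*-\beta X\cdot n$ is bounded. By (3.2), the zero extension of $|p_*|$ is subharmonic, so $p_*$ vanishes continuously on $\partial\Pi$. Thus $p_*=\beta(X\cdot n+\sigma_*)$, which is also the limit of $(p+q)/\tau$ at the chosen nodes. □

**4.2. Estimates at the mesh scale.** From now on $\tau=h^{1-\varepsilon}$. For a unit vector $n$ let

$$\mathcal L\phi(t)=\sum_{i=1}^d\big(\phi(t+n_i)+\phi(t-n_i)-2\phi(t)\big).$$

For $L\ge1\ge\kappa>0$, call $n$ *$(L,\kappa)$-good* if every translate of the cylinder

$$\{x:\ 0\le x\cdot n\le\kappa,\ |x-(x\cdot n)n|\le L\}$$

meets $\mathbb Z^d$. The next lemma is proved in Appendix A.

**Lemma 4.3.** *For each unit vector $n$ there are a nondecreasing function $P$, a number $s(n)\in[0,1]$, and a nonincreasing function $\eta(n,\cdot)\ge0$ equal to one on $(-\infty,1]$, with the following properties. Write $W(t)=\int_0^tP$ and $\Xi=1-\mathcal LW$.*

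1. *$P=0$ on $(-\infty,0]$, $\mathcal LP=0$ on $(0,\infty)$, and $|P(t')-t'-s(n)|\le\eta(n,t)$ for $t'>t\ge0$.*
2. *$W(t)\ge ct_+$, $\Xi=0$ on $[0,\infty)$, and $\Xi(t)\ge c\min\{|t|,1\}$ for $t<0$.*
3. *The unit vectors that are not $(L,\kappa)$-good have measure at most $C\kappa^{-1}L^{1-d}$. For $0<\kappa\le1$ and $t>0$,*
$$|\{n:\eta(n,t)>\kappa\}|\le C\log^2(2/\kappa)\,\kappa^{-1}t^{1-d}. \tag{4.3}$$
4. *For $n=e_1$, we have $P(t)=\lceil t\rceil$ on $(0,\infty)$ and $s(n)=1/2$.*

Put $N(n)=\int_0^{h^{-1/2}}\eta(n,t)\,dt\ge1$. For $r>1$, integration of (4.3) and Minkowski's inequality give, in norms on the unit sphere,

$$\|\eta(\cdot,t)\|_{L^r}\le C_r(1+t)^{(1-d)/r},\qquad\|N\|_{L^r}\le C_r\int_0^{h^{-1/2}}(1+t)^{(1-d)/r}\,dt. \tag{4.4}$$

**Lemma 4.4.** *Fix $x_0\in\Sigma$ and write $n,\lambda_0,\sigma_0$ for the values of $n,\lambda,\sigma$ there. Put $N=N(n)$ and*

$$t(x)=\frac{\rho(x)+\sigma_0}h-s(n).$$

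*At every node $x_1\in B_{\sqrt h}(x_0)$ with $|\rho(x_1)|\le b$,*

$$|w_h-\lambda_0h^2W(t)|\lessapprox h^{5/2}N,\qquad|\xi_h-\lambda_0\Xi(t)|\lessapprox h^{1/2}N. \tag{4.5}$$

*In particular, there is $\kappa\lessapprox h^{1/2}N$, with $\kappa\le2b/h$, such that the nodes of $B_{\sqrt h}(x_0)$ with $t\ge\kappa$ are inactive and those with $t\le-\kappa$ are strictly active.*

*Proof.* We work in $B_{3\sqrt h}(x_0)$. There $t(x\pm he_i)=t(x)\pm n_i+O(\sqrt h)$. Also, $t<0$ for $\rho\le-b$, and $t-1\ge\rho/(2h)$ for $\rho\ge b$.

*Step (1): An approximate solution.* Let

$$r_0=\bar w-\tfrac{\lambda_0}2\rho_+^2,\qquad\tilde w=\lambda_0h^2W(t)+r_0,\qquad\mathcal R=\Delta_h\tilde w-\lambda_h+\lambda_0\Xi(t).$$

Lemma 2.3 gives $|\nabla^2r_0|\lessapprox h^{1/2}$, $|r_0|\lessapprox h^{1/2}\rho_+^2$ and $|\lambda_h-\lambda|\lessapprox h$.

Where $|\rho|\le b$, the Lipschitz constant of $W$ on $[t-1,t+1]$ is $\lessapprox1$. Hence $|\mathcal R|\lessapprox h^{1/2}$ there.

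Where $\rho\ge b$, put $\Phi(t)=W(t)-\frac12(t+s(n))^2$, so that

$$\tilde w=\bar w+\lambda_0\sigma_0\rho+\tfrac12\lambda_0\sigma_0^2+\lambda_0h^2\Phi(t). \tag{4.6}$$

Here $\mathcal L\Phi(t)=0$, and $|\Phi'|\le\eta(n,\rho/(4h))$ on $[t-1,t+1]$. Thus $|\mathcal R|\lessapprox h+h^{1/2}\eta(n,\rho/(4h))$.

In both cases $|\mathcal R|\lessapprox m(\rho+h)$, with the nonincreasing function

$$m(a)=hN+h^{1/2}\eta\Big(n,\frac{a-2b}{4h}\Big),\qquad\int_{-2b}^{3\sqrt h}m\le Cb\,h^{1/2}N.$$

We also have $|w_h-\tilde w|\lessapprox h^2N$. For $\rho\le b$, both functions are $O(b^2)$. For $\rho\ge b$, use (4.6), Lemma 4.1(2), $|\Phi(t)|\le CN$, and $|z-\lambda_0\sigma_0\rho|\lessapprox h^2$. The last estimate follows from (2.1).

*Step (2): Comparison.* Define

$$F(x)=A\Big(h^{5/2}+\frac{hN}{12d}|x-x_1|^2+\int_{-2b}^{\rho(x)}\!\int_a^{3\sqrt h}m(a')\,da'\,da\Big).$$

By (3.5), $\Delta_hF\le-Am(\rho+h)/6$. We can therefore choose $A\lessapprox1$ such that

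- $-\Delta_hF\ge|\mathcal R|$,
- $F\ge|r_0|$ where $|\rho|\le b$,
- $F\ge|w_h-\tilde w|$ where $|x-x_1|\ge\sqrt h$.

Let $Q$ consist of the nodes of $B_{\sqrt h}(x_1)$ with $\rho>-b$. Since $w_h=\tilde w=0$ for $\rho\le-b$, we have $|w_h-\tilde w|\le F$ at the neighbors outside $Q$.

If $w_h>\tilde w+F$ at a node of $Q$, then $w_h>0$. Hence $\xi_h=0$ and $\Delta_h(w_h-\tilde w-F)\ge\lambda_0\Xi(t)\ge0$. If $\tilde w>w_h+F$, then $t>0$. Hence $\Xi(t)=0$ and $\Delta_h(\tilde w-w_h-F)\ge\xi_h\ge0$. By (MP), $|w_h-\tilde w|\le F$ on $Q$.

At $x_1$ and its neighbors, $F\lessapprox h^{5/2}N$. Since $\xi_h-\lambda_0\Xi(t)=\Delta_h(\tilde w-w_h)-\mathcal R$, this proves (4.5). The last assertion follows from Lemmas 4.1(1) and 4.3(2), because $|t|<2b/h\lessapprox1$ for $|\rho|\le b$. □

Lemma 4.4 locates the staircase precisely enough for the following expansion, which is proved in Appendix B.

**Proposition 4.5.** *Let Assumption 2.2 hold and let $\|v\|_\infty\le h^{1-\varepsilon}$. Then every discrete adjoint state for $\bar u+v$ satisfies $\|p_h-p-q_v\|_2\lessapprox h^{\alpha_d}$.*

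## 5 Convergence analysis

**Lemma 5.1.** *Under Assumption 2.2, $(\nu v+q_v,v)\ge2\delta\|v\|_2^2$ for all $v\in L^\infty(\Omega)$.*

*Proof.* Let $\|v\|_\infty\le1$. The map $a\mapsto S_h(\bar u+av)$ is continuous and piecewise affine. On an interval where the set of inactive nodes is constant, let $p_h$ solve $-\Delta_hp_h=g_h$ on this set and vanish elsewhere. This is a discrete adjoint state, and

$$\frac{d}{da}f_h(\bar u+av)=(p_h-p+a\nu v,v).$$

Integrate up to $\tau=h^{1-\varepsilon}$. For small $\varepsilon$, Proposition 4.5 and (3.4) give

$$f(\bar u+\tau v)-f(\bar u)=\tfrac12\tau^2(\nu v+q_v,v)+o(\tau^2)\qquad(h\to0).$$

Quadratic growth implies the claim. □

**Lemma 5.2.** *If $\bar u_h$ is a local solution of* (P$_h$) *and $v=\bar u_h-\bar u$ is sufficiently small in $L^2$, then $\|v\|_\infty\le C(\|v\|_2+h^{1-\varepsilon})$.*

*Proof.* Let $p_h=-\nu\bar u_h$. By (3.2), $|p_h|\le G_h|y_h-y_d|\le C\|y_h-y_d\|_2$. Thus $v$ is uniformly bounded, and so is $g_h$.

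Let $x$ be a node within $2h$ of $\mathcal A$. The function $|p_h|+C|\cdot-x|^2$ is discrete subharmonic, and $|p|\le C\rho_+$. The mean value inequality gives

$$|p_h(x)|\le C\big(a+a^{-d/2}\|v\|_2\big)$$

for small $a\ge2h$. Fixing $a$ small enough, we obtain $v\le\lambda/2$ on $\mathcal A$. Lemma 4.1(3) now gives $\|v\|_\infty\le C(\|v\|_4+h^{1-\varepsilon})$. We conclude with $\|v\|_4^2\le\|v\|_2\|v\|_\infty$. □

We can now prove the error estimate.

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold. On the meshes of Section 3, every sequence of local solutions of* (P$_h$) *with $\bar u_h\to\bar u$ in $L^2(\Omega)$ satisfies*

$$\|\bar u_h-\bar u\|_{L^2(\Omega)}+\|S_h(\bar u_h)-\bar y\|_{L^\infty(\Omega)}\le C_\alpha h^\alpha\qquad\text{for all }\alpha<\frac{2d}{d+1},$$

*provided $h$ is sufficiently small.*

*Proof.* Put $v=\bar u_h-\bar u$ and $p_h=-\nu\bar u_h$. Since $p_h-p-q_v=-(\nu v+q_v)$, Lemma 5.1 gives

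$$2\delta\|v\|_2\le\|p_h-p-q_v\|_2. \tag{5.1}$$

By Lemma 5.2, $\tau:=\|v\|_\infty\to0$. Suppose that $\tau>h^{1-\varepsilon}$ along a subsequence. Lemma 4.2 and (5.1) then give $\|v\|_2=o(\tau)$. Lemma 5.2, with $\varepsilon/2$ in place of $\varepsilon$, yields the contradiction $\tau=o(\tau)$.

Hence Proposition 4.5 applies, and (5.1) gives $\|v\|_2\lessapprox h^{\alpha_d}$. For the states, use (3.4) and $|S(\bar u_h)-\bar y|\le G|v|\le C\|v\|_2$. As $\varepsilon$ is arbitrary, the theorem follows. □

## 6 Lower bounds

**6.1. Best approximation.**

**Proposition 6.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\partial_n\bar u\not\equiv0$ on $\Sigma$. Then $\inf_{v_h\in V_h}\|\bar u-v_h\|_2\ge ch^{3/2}$ for small $h$.*

*Proof.* The Gauss map is a homeomorphism, and the mesh facets have finitely many normals. So there is a compact patch $\Sigma'\subset\Sigma$ with nonempty relative interior on which $\partial_n\bar u\ne0$ and $n$ is not a facet normal.

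By periodicity and compactness, each $B_h(x_0)$ with $x_0\in\Sigma'$ contains a ball of radius $ch$ that lies in one simplex and is centered on the tangent plane at $x_0$. On this ball,

$$\bar u(x)=\partial_n\bar u(x_0)\,((x-x_0)\cdot n)_++o(h).$$

The squared $L^2$ distance from affine functions is therefore at least $ch^{d+2}$ on it. Summing over $ch^{1-d}$ disjoint balls proves the claim. □

**6.2. Problems with a prescribed contact set.** Let $\mathcal A\subset\Omega$ be any convex body with $C^2$ boundary, and let $\nu=1$. Fix a smooth nondecreasing $\Theta$ on $[0,1]$ with $\Theta(t)=t^2/2$ near $0$ and $\Theta=1/2$ near $1$.

Let $\zeta$ be harmonic in $D$, with $\zeta=0$ on $\Sigma$ and $\zeta=1$ on $\partial\Omega$. Let $p\in H_0^1(D)$ solve $-\Delta p=1$. Extend both by zero. Put $\lambda=\Theta''(\zeta)|\nabla\zeta|^2$ in $D$, and extend it harmonically into $\mathcal A$. Define

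$$\bar u=-p,\qquad\psi=G(\bar u+\lambda)-\tfrac12,\qquad\bar y=\psi+\Theta(\zeta),\qquad y_d=\bar y-1. \tag{6.1}$$

**Lemma 6.2.** *These data satisfy Assumption 2.1, and $\partial_n\bar u<0$ on $\Sigma$. The functionals $f$ and, for small $h$, $f_h$ are strongly convex. Every discrete adjoint state satisfies $p_h\ge0$ and $\mu_h\le0$.*

*Proof.* Hopf's lemma gives $\lambda>0$ on $\mathcal A$ and $\partial_np>0$. Since $\bar u+\lambda\in W_0^{1,r}(\Omega)$, odd reflection gives $\psi\in W^{3,r}(\Omega)$. Also, $\Delta\psi=-\lambda<0$ on $\mathcal A$. From $-\Delta\bar y=\bar u+\lambda1_{\mathcal A}$ we get $\bar y=S(\bar u)$, with contact set $\mathcal A$.

The maximum principle in $D$ gives $S(\bar u+v)-\bar y\ge z$ for every $v\in L^2$. Hence

$$f(\bar u+v)-f(\bar u)\ge(1,z)-(p,v)+\tfrac12\|v\|_2^2=\tfrac12\|v\|_2^2.$$

As smallest supersolutions, $S(u)$ and $S_h(u)$ are pointwise convex in $u$. Both exceed $y_d$, because $y_d\le\psi-\frac12$. Thus the tracking terms are convex, and $g_h>0$.

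By (3.1) and (MP), $p_h\ge0$. Where $p_h>0$, (3.1) gives $\mu_h\le0$. Where $p_h=0$, we have $\mu_h=-\Delta_hp_h-g_h\le0$. □

For $d=3$, taking a ball for $\mathcal A$ shows that Theorem 5.3 is sharp.

**6.3. Sharpness in two dimensions.**

**Theorem 6.3.** *For $d=2$ there are data satisfying Assumptions 2.1 and 2.2 such that* (P) *and, for small $h$,* (P$_h$) *each have exactly one local solution, and*

$$\limsup_{h\to0}h^{-\alpha}\|\bar u_h-\bar u\|_{L^2(\Omega)}=\infty\qquad\text{for every }\alpha>4/3.$$

*Proof. Step (1): Reduction to one mesh.* Let $\mathcal X$ be the open ball of radius $1/20$ around the constant $1/4$ in $C^2(\mathbb R/2\pi\mathbb Z)$. Each $\omega\in\mathcal X$ is the support function, relative to the center of $\Omega$, of a convex body with $C^2$ boundary and curvature $1/(\omega+\omega'')$. We assign to it the data (6.1). The curvatures and the distances to $\partial\Omega$ are uniformly controlled. So the elliptic and Hopf estimates, and with them the constants in Lemmas 4.1, 4.4 and 5.2, are uniform in $\omega$.

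For fixed $h$, the error $e_h(\omega)=\|\bar u_h-\bar u\|_2$ is continuous. Indeed, if $\omega_j\to\omega$, then $\zeta_j\to\zeta$ and $p_j\to p$ uniformly by the maximum principle. The $\lambda_j$ are equicontinuous, and each limit point equals $\lambda$ in $D$ and is harmonic inside $\mathcal A$. Hence the data converge uniformly. By strong convexity, the discrete minimizers converge as well.

Fix $\omega\in\mathcal X$ and $0<\gamma<1/24$. For each small $h$ we construct $\omega^\pm$, tending to $\omega$ as $h\to0$, such that

$$\max\{e_h(\omega^+),e_h(\omega^-)\}>h^{4/3+2\gamma}. \tag{6.2}$$

The open sets $\{\omega:e_h(\omega)>h^{4/3+1/j}\text{ for some }h<1/j\}$ are then dense for all large $j$, and Baire's theorem finishes the proof.

*Step (2): Many nodes near the threshold.* Put

$$L=h^{-1/3+\gamma},\qquad\kappa=h^{1/3-3\gamma/2},\qquad m=h^{2/3-\gamma},\qquad\theta=h^{4/3+3\gamma/2}.$$

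By Lemma 4.3(3) and by (4.4) with $r=12/11$, all directions outside a set of measure $o(1)$ are $(L,\kappa)$-good and satisfy $N(n)\le h^{-1/12}$. Choose a maximal $m$-separated set of such directions $n_j$, with angles $\vartheta_j$. It has $J\ge1/m$ elements.

Let $x_j^0\in\Sigma$ have normal $n_j$. Since $n_j$ is good, there is a node $x_j$ with

$$|x_j-x_j^0|\le2Lh,\qquad a_j:=(x_j-x_j^0)\cdot n_j-hs(n_j)\in[0,h\kappa].$$

These nodes are distinct, since $Lh=o(m)$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to one near $0$, and set

$$\omega^\pm(\vartheta)=\omega(\vartheta)+\sum_ja_j\,\chi\Big(\frac{\vartheta-\vartheta_j}m\Big)\pm\theta.$$

Then $\|\omega^\pm-\omega\|_{C^2}\le Ch\kappa/m^2=Ch^{\gamma/2}$. The point of $\Sigma^\pm$ with normal $n_j$ is $x_j^\pm=x_j^0+(a_j\pm\theta)n_j$. Since $L^2h^2=o(\theta)$,

$$\rho^\pm(x_j)=hs(n_j)\mp\theta+o(\theta).$$

Suppose that (6.2) fails, and take $\varepsilon$ small relative to $\gamma$. Lemma 5.2, with $\varepsilon/2$, gives $\|v^\pm\|_\infty\le h^{1-\varepsilon}$ for $v^\pm=\bar u_h^\pm-\bar u^\pm$. By (2.1) with $r$ close to $2$, we have $|\sigma^\pm|\le C\|v^\pm\|_2^{2/r}=o(\theta)$.

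Apply Lemma 4.4 at $x_j^\pm$. There $t(x_j)=\mp(1+o(1))\theta/h$, while $h^{1/2}N\le h^{5/12}$ is smaller than $\theta/h$ by a power of $h$. Consequently,

$$\xi_h^+(x_j)\ge c\,\theta/h,\qquad w_h^-(x_j)>0. \tag{6.3}$$

*Step (3): A lower bound for $p_h^-(x_j)$.* Let $a=\sqrt h/4$ and $x_c=x_j+(a+h/2)n_j$. By Lemma 4.4 and the convexity of $\rho^-$, all nodes of $B_a(x_c)$ are inactive for the problem $\omega^-$. On $B_{a/2}(x_c)$, Hopf's lemma and Lemma 4.1(3) give $p_h^-\ge ca$.

The function $c'a(a^2|x-x_c|^{-2}-1)$ is discrete subharmonic in the annulus between these discs and nonpositive outside $B_a(x_c)$. For small $c'$, (MP) shows that it lies below $p_h^-$ in the annulus. Some neighbor $x_j'$ of $x_j$ has $(x_j'-x_j)\cdot n_j\ge h/\sqrt2$, and hence $|x_j'-x_c|\le a-h/10$. Since $x_j$ is inactive,

$$p_h^-(x_j)\ge\tfrac14p_h^-(x_j')\ge ch. \tag{6.4}$$

*Step (4): The two problems are close.* Write $[\phi]=\phi^--\phi^+$. The set $\mathcal A^+$ is the parallel body of $\mathcal A^-$ at distance $2\theta$. The maximum principle gives $|[\zeta]|+|[p]|\le C\theta$.

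On a collar of $\Sigma^+$ in $D^+$, the function $\zeta^-(x)-\zeta^-(x-2\theta\nabla\rho^+(x))$ has $W^{1,r}$ norm at most $C_r\theta$. It equals $[\zeta]$ on $\Sigma^+$. Hence $\|[\zeta]\|_{W^{1,r}(D^+)}\le C_r\theta$. Interpolation with the uniform $W^{2,r}$ bound gives $|\nabla[\zeta]|\le C_r\theta^{1-2/r}$ in $D^+$.

Therefore $|[\lambda]|\lessapprox\theta$ in $D^+$. This extends to $\mathcal A^+\setminus\mathcal A^-$ by Hölder continuity, and to $\mathcal A^-$ by the maximum principle. It follows that $\|[\psi]\|_{H^2}+\|[y_d]\|_\infty\lessapprox\theta$. Since (6.2) fails, also $\|[\bar u_h]\|_2\le C\theta$.

Let $(\cdot,\cdot)_h$ be the sum of products over interior nodes, weighted by $h^2$, with norm $\|\cdot\|_h$. The Bramble–Hilbert lemma gives $\|\Delta_h[\psi]\|_h\le C\|[\psi]\|_{H^2}$. The function $[w_h]$ vanishes on $\partial\Omega$, so the usual energy estimate gives $\|[w_h]\|_h\le C\|[\lambda_h]\|_h$. Altogether,

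$$\|[p_h]\|_h+\|[\lambda_h]\|_h+\|[w_h]\|_h+\|[g_h]\|_h\lessapprox\theta. \tag{6.5}$$

*Step (5): Contradiction.* By the symmetry of $\Delta_h$,

$$([p_h],[\xi_h]-[\lambda_h])_h=([g_h]+[\mu_h],[w_h])_h.$$

Complementarity and Lemma 6.2 give $([\mu_h],[w_h])_h\ge0$ and $([p_h],[\xi_h])_h\le-(p_h^-,\xi_h^+)_h$. With (6.3)–(6.5) we obtain

$$cJh^2\theta\le(p_h^-,\xi_h^+)_h\le-([p_h],[\lambda_h])_h-([g_h],[w_h])_h\lessapprox\theta^2.$$

But $Jh^2\ge h^{4/3+\gamma}=h^{-\gamma/2}\theta$. This is impossible for small $\varepsilon$ and $h$, which proves (6.2). □

**6.4. The role of curvature.**

**Proposition 6.4.** *For $d=2$ there are data satisfying Assumption 2.1, with a smooth free boundary containing a segment, such that* (P) *and, for small $h$,* (P$_h$) *each have exactly one local solution, and $\limsup_{h\to0}h^{-\alpha}\|\bar u_h-\bar u\|_2=\infty$ for every $\alpha>1$.*

*Proof.* Take a smooth convex body whose boundary contains a segment with normal $e_1$. Let $\mathcal X$ be the family of its outer parallel bodies at distances in a small open interval, with the data (6.1).

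For $x_0$ in the middle half of the segment, $t(x\pm he_i)=t(x)\pm n_i$ holds exactly, and $\Phi$ is bounded by Lemma 4.3(4). The proof of Lemma 4.4 then works with $N$ replaced by $1$ and $m(a)=h+h^{1/2}1_{\{a\le2b\}}$.

Given $h$, change the parallel distance by at most $h$, so that a mesh line lies at distance $h/2=hs(e_1)$ outside the segment. Then change it by $\pm\theta$, where $\theta=h^{1+3\gamma/2}$. If both errors were at most $h^{1+2\gamma}$, then (6.3) would hold at $J\ge c/h$ nodes of this line. Steps (3)–(5) would give $ch\theta\lessapprox\theta^2$, which is false. Baire's theorem applies as before. □

**Remark 6.5.** The free boundary in Theorem 6.3 is only shown to be $C^2$. For planar problems with $C^\infty$ data and a kink in the control, our results place the order in $[4/3,3/2]$ but do not determine it. The numerical tests of Meyer and Thoma [2013] have biactive sets of positive measure and are not covered by Assumption 2.1.

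## A The discrete problem in a half-space

*Proof of Lemma 4.3.* Let $X_j$ be simple random walk on $\mathbb Z^d$, started at $0$. The time $T(t)=\min\{j\ge0:t+X_j\cdot n\le0\}$ is almost surely finite. We use the classical harmonic function of the killed walk,

$$P(t)=-\mathbb E[X_{T(t)}\cdot n].$$

It is nondecreasing and vanishes for $t\le0$. For $t>0$ we have $\phi(t):=P(t)-t\in[0,1]$, and conditioning on the first step gives $\mathcal LP(t)=0$. Set

$$s(n)=\tfrac12\big(\limsup_{t\to\infty}\phi+\liminf_{t\to\infty}\phi\big),\qquad\eta(n,t)=\operatorname*{osc}_{(t,\infty)}\phi\quad(t>1).$$

Claims 1 and 4 follow. Since $P$ is left continuous, the oscillation can be taken over rational arguments, so $\eta$ is measurable.

For $t>0$, harmonicity gives $P(t)\ge P(t+\max_i|n_i|)/(2d)\ge c$. The derivative of $\mathcal LW$ is $\mathcal LP$. It vanishes for $t>0$, is nonnegative for $t<0$, and is at least $c$ on $(-d^{-1/2},0)$. Moreover,

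$$\mathcal LW(t)=\sum_i\int_0^{|n_i|}\big(P(t+a)-P(t-a)\big)\,da.$$

Averaging over a long interval and using $P(t)=t+O(1)$ shows that the constant value of $\mathcal LW$ on $[0,\infty)$ is $\sum_in_i^2=1$. This proves claim 2.

By Khinchine's flatness theorem (see Kannan and Lovász [1988]), for each convex body without lattice points there is $k\in\mathbb Z^d\setminus\{0\}$ such that $k\cdot x$ varies by at most $C_d$ on the body. If $n$ is not $(L,\kappa)$-good, there is thus such a $k$ with

$$\kappa|k\cdot n|+2L|k-(k\cdot n)n|\le C_d.$$

Hence $|k|\le C/\kappa$, and $n$ is within $C/(L|k|)$ of $\pm k/|k|$. These directions have total measure at most $C\sum_{0<|k|\le C/\kappa}(L|k|)^{1-d}\le C\kappa^{-1}L^{1-d}$.

Now let $n$ be $(L,\kappa)$-good, $t\ge1$, and $t'=t+C_0L$ with $C_0$ large. By optional stopping, $\eta(n,t')$ is the oscillation of $\phi$ on $(t',t'+1]$. For $a,a'$ in this interval, choose $k\in\mathbb Z^d$ with $|k|\le3L$ and $a'\le a+k\cdot n\le a'+\kappa$. The monotonicity of $P$ and the difference estimate for the discrete harmonic function $x\mapsto\phi(a+x\cdot n)$ give

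$$\phi(a')\le\phi(a+k\cdot n)+\kappa\le\phi(a)+\tfrac12\eta(n,t)+\kappa.$$

Iteration yields $\eta(n,1+jC_0L)\le2^{-j}+2\kappa$.

To obtain (4.3), apply this with $\kappa/4$ in place of $\kappa$, with $j=\lceil\log_2(2/\kappa)\rceil$ and $L=t/(2jC_0)$. If this $L$ is below one, (4.3) is trivial. □

## B Proof of Proposition 4.5

By (4.2), it remains to estimate $E$. Put $L_h=|\log h|^2$ and, for $x_0\in\Sigma$ and $a>0$,

$$e(x_0,a)=h\,\eta\big(n(x_0),a/(4h)\big)+h^{3/2}N(n(x_0)).$$

This is nonincreasing in $a$. For a node $x$ with $\rho(x)>0$, let $H=h^{-\varepsilon}\rho(x)$. Let $T(x)$ be the set of nodes $x'$ with $|x'-x|\le3L_hH$ and $H/2\le\rho(x')\le2H$. A maximum over the empty set is zero.

**Lemma B.1.** *Let $x$ be a node with $a=\rho(x)\ge16b$, and let $x_0\in\Sigma$ satisfy $|x-x_0|\le2a$. Then*

$$|E(x)|\le2h^\varepsilon\max_{T(x)}|E|+A\big(a^2+e(x_0,a)\big),\qquad A\lessapprox1.$$

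*Proof.* If $a\ge h^{1/2+2\varepsilon}$, then $|E|\le Cb\lessapprox a^2$. Assume the opposite.

Use orthonormal coordinates $Y$ centered at $x_0$, with $Y_d$ in the direction $n=n(x_0)$. Let $Q$ consist of the nodes with $-4b<Y_d<H$ and $|Y_j|<L_hH$ for $j<d$. These nodes and their neighbors lie in $B_{\sqrt h}(x_0)$, and they satisfy $|\rho-Y_d|\le CL_h^2H^2\le h$.

Put $\hat t=(Y_d+\sigma_0)/h-s(n)$. By Lemma 4.4 there is $\kappa'$ with

$$h\kappa'\le3b,\qquad h\kappa'\lessapprox a^2+h^{3/2}N,$$

such that these nodes are inactive if $\hat t\ge\kappa'$ and strictly active if $\hat t\le-\kappa'$.

We may assume $\beta:=\partial_np(x_0)\ge0$, since (3.1) is invariant under changing the signs of $p_h$ and $g_h$. Let $P_\pm=\beta hP(\hat t\pm\kappa')$.

Where $Y_d\ge a/2$, we have $\hat t\pm\kappa'>a/(4h)$. Lemma 2.3 and (2.1) give $|p+q-\beta(Y_d+\sigma_0)|\lessapprox a^2$ there. With Lemma 4.3(1) and (4.1), we find a number $e_*\lessapprox a^2+e(x_0,a)$ such that

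$$|p_h-P_\pm-E|\le e_*\qquad\text{where }Y_d\ge a/2. \tag{B.1}$$

Define

$$F=\Big(\max_{T(x)}|E|+e_*\Big)\frac{Y_d+5b}H+\|g_h\|_\infty(4H^2-Y_d^2)+h^2\cos\frac{Y_d}{2H}\sum_{j<d}\cosh\frac{Y_j}{4H}.$$

Since $h/H\to0$, the last term is discrete superharmonic on $Q$. Thus $F>0$ and $-\Delta_hF\ge\|g_h\|_\infty$. We claim that

$$P_--F\le p_h\le P_++F. \tag{B.2}$$

Consider first the neighbors outside $Q$. At the bottom, $p_h=P_\pm=0$. The nodes at the top belong to $T(x)$, and (B.1) applies. At the sides, $F\ge ch^2e^{L_h/4}\to\infty$.

If $p_h>P_++F$ at a node of $Q$, then $p_h>0$. So $\mu_h\le0$, and the node is not strictly active, which gives $\Delta_hP_+=0$. Hence $\Delta_h(p_h-P_+-F)\ge0$.

If $p_h<P_--F$, then either the node is inactive, or $P_-=0$ and $p_h<0$. In both cases $\mu_h\ge0$. Since $\Delta_hP_-\ge0$, we get $\Delta_h(P_--F-p_h)\ge0$.

Now (MP) proves (B.2). Evaluating (B.1) and (B.2) at $x$, where $(Y_d+5b)/H\le2h^\varepsilon$, gives the lemma. □

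*Proof of Proposition 4.5. Step (1): A family of barriers.* For $x\in\bar D$ with $\rho(x)>0$ and $x_0\in\Sigma$, let $\Gamma(x,x_0)=\rho(x)^{1-\varepsilon}|x-x_0|^{2\varepsilon-d}$. Convexity gives $\nabla\rho(x)\cdot(x-x_0)\ge\rho(x)$. Direct differentiation then yields

$$\Delta\Gamma\le\big(-\varepsilon(1-\varepsilon)+C\rho\big)\rho^{-2}\Gamma,\qquad|\Delta_h\Gamma-\Delta\Gamma|\le C(h/\rho+\rho)\rho^{-2}\Gamma\quad(\rho\ge b).$$

Only the boundedness of $\nabla^2\rho$ is needed here. Since $h/b\to0$, we have $\Delta_h\Gamma\le0$ for $b\le\rho\le\rho_1(\varepsilon)$, and $\Delta_h\Gamma\le C$ for larger $\rho$. For $\phi\ge0$ on $\Sigma$ define

$$\mathcal K\phi(x)=C_4h^{-\varepsilon}\int_\Sigma\big(\Gamma(x,x_0)+C_3(2d-|x|^2)\big)\phi(x_0)\,dx_0.$$

If $C_3$ and $C_4$ are large, then for $\rho(x)\ge b$:

- (a) $\Delta_h\mathcal K\phi(x)\le0$.
- (b) $\mathcal K\phi(x)\ge2\inf\{\phi(x_0):|x_0-x|\le2\rho(x)\}$.
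- (c) $\mathcal K\phi(x')\le\frac14h^{-\varepsilon}\mathcal K\phi(x)$ for $x'\in T(x)$.
- (d) $\|\mathcal K\phi\|_{L^2(\Omega\cap\{\rho=a\})}\lessapprox a^{-(d-1)(1/r-1/2)}\|\phi\|_{L^r(\Sigma)}$ for $a\ge b$ and $1\le r\le2$.

For (b), the integral of $\Gamma$ over the indicated set is at least $c\rho^\varepsilon\ge ch^\varepsilon$. For (c), use $|x-x_0|\le(1+6L_h)|x'-x_0|$, which bounds the ratio of the kernels by $CL_h^dh^{-\varepsilon+\varepsilon^2}$. Property (d) is Young's inequality, since $\Gamma\lessapprox\rho|x-x_0|^{-d}$.

*Step (2): Outside the boundary layer.* Define

$$\ell(x_0)=\inf\{a>0:e(x_0,a)\le a^2\}\in[h^{3/4},\sqrt{2h}\,],\qquad\Psi=\mathcal K(\ell^2).$$

Let $\mathcal G$ be the set of nodes with $\rho\ge b$ and $\rho^2\ge\Psi$. By (b), each $x\in\mathcal G$ admits a point $x_0$ with $|x-x_0|\le2\rho(x)$ and $\ell(x_0)<\rho(x)$. In particular, $e(x_0,\rho(x))\le\rho(x)^2$ and $\rho(x)\ge h^{3/4}\ge17b$. By (c), $T(x)\subset\mathcal G$.

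Let $\Lambda=\max_{\mathcal G}|E|/\Psi$, and assume $\Lambda>0$. By (4.1), (a) and (MP), the maximum is attained at an interior node $x$ with a neighbor outside $\mathcal G$. Between neighbors, $\rho$ and $\Psi$ change by factors $1+O(h/\rho)$. Thus $\rho(x)^2\le2\Psi(x)$. Lemma B.1 and (c) give $\Lambda\le\Lambda/2+4A$. Hence $|E|\lessapprox\Psi$ on $\mathcal G$.

*Step (3): Inside the boundary layer.* Put

$$\Psi'(x)=\Psi(x)+\mathcal K\big(e(\cdot,\rho(x))\big)(x).$$

Since $e$ is nonincreasing in $a$, the inequality in (c) also holds for $\Psi'$. Let $\Lambda'$ be the maximum of $|E|/\Psi'$ over all nodes with $\rho\ge16b$.

If it is attained in $\mathcal G$, then $\Lambda'\le\Lambda$. Otherwise $\rho^2<\Psi$ at the maximizing node. Choosing $x_0$ by (b), Lemma B.1 gives $\Lambda'\le\Lambda'/2+A$. Hence $|E|\lessapprox\Psi'$ at all these nodes.

*Step (4): Integration.* By Assumption 2.2, surface measure on $\Sigma$ is comparable under the Gauss map to the measure on the sphere. From (4.4),

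$$h^{3/2}\|N\|_{L^{3/2}}\le Ch^{\alpha_d}.$$

If $\ell(x_0)>a$, then $h^{3/2}N>a^2/2$ or $\eta(n,a/(4h))>a^2/(2h)$. Put $a_*=h^{d/(d+1)}$. For $a\ge a_*$, (4.3) bounds the measure of the second event by $CL_hh^da^{-d-1}$. Therefore

$$\int_\Sigma\ell^3\le Ca_*^3+CL_hh^d\int_{a_*}^1a^{1-d}\,da+C\|h^{3/2}N\|_{L^{3/2}}^{3/2}\lessapprox a_*^3,$$

that is, $\|\ell^2\|_{L^{3/2}(\Sigma)}\lessapprox h^{\alpha_d}$.

Since $E$ is piecewise linear, Step (3) gives $|E|\lessapprox\Psi+\mathcal K(e(\cdot,\rho/2))$ at every point with $\rho\ge17b$. Apply (d) with $r=3/2$ to the terms containing $\ell$ and $N$, and with $r=2$ to the term containing $\eta$. By (4.4),

$$\|E\|_{L^2(\Omega\cap\{\rho\ge17b\})}^2\lessapprox\int_b^2\Big(a^{-(d-1)/3}h^{2\alpha_d}+h^2(h/a)^{d-1}\Big)\,da\lessapprox h^{2\alpha_d}+h^3.$$

As $\alpha_d\le3/2$, the proposition follows from (4.2). □

## References

H. Antil, R. Khandelwal, and U. Rakhimov. A discontinuous Galerkin method for optimal control of the obstacle problem. arXiv:2312.12582, 2023.

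S. Armstrong, T. Kuusi, J.-C. Mourrat, and C. Prange. Quantitative analysis of boundary layers in periodic homogenization. *Arch. Ration. Mech. Anal.*, 226:695–741, 2017.

F. Brezzi and L. A. Caffarelli. Convergence of the discrete free boundaries for finite element approximations. *RAIRO Anal. Numér.*, 17:385–395, 1983.

H. Chernoff. Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.*, 36:55–68, 1965.

A. K. Dond, T. Gudi, and N. Nataraj. A nonconforming finite element approximation for optimal control of an obstacle problem. *Comput. Methods Appl. Math.*, 16:653–666, 2016.

D. Gérard-Varet and N. Masmoudi. Homogenization and boundary layers. *Acta Math.*, 209:133–178, 2012.

V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24:500–518, 1926.

J. Jiang and T. Kennedy. The difference between a discrete and continuous harmonic measure. *J. Theoret. Probab.*, 30, 2017. arXiv:1506.04313.

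R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128:577–602, 1988.

T. Kennedy. The first order correction to the exit distribution for some random walks. *J. Stat. Phys.*, 164, 2016. arXiv:1509.01616.

T. L. Lai, Y.-C. Yao, and F. AitSahlia. Corrected random walk approximations to free boundary problems in optimal stopping. *Adv. Appl. Probab.*, 39:753–775, 2007.

G. F. Lawler. *Intersections of Random Walks.* Birkhäuser, Boston, 1991.

D. Leykekhman and B. Vexler. Finite element pointwise results on convex polyhedral domains. *SIAM J. Numer. Anal.*, 54:561–587, 2016.

C. Meyer and O. Thoma. A priori finite element error analysis for optimal control of the obstacle problem. *SIAM J. Numer. Anal.*, 51:605–628, 2013.

F. Mignot and J.-P. Puel. Optimal control in some variational inequalities. *SIAM J. Control Optim.*, 22:466–476, 1984.

A. H. Schatz. A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I. *Math. Comp.*, 34:77–91, 1980.

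D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 11:701–719, 1979.
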